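\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lema}[teo]{Lemma}
\newenvironment{profe}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{Semigroups and Semialgebraic Controllability Criteria on Semi-simple Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }
Let $G$ be a connected semi-simple Lie group with finite center and Lie algebra $\g$, and let $\Con(\g)$ be the set of pairs $(A,B)\in\g^2$ for which $\dot g=Ag+uBg$, $u\in\R$, is controllable. We prove that $\Con(\g)$ is semialgebraic if and only if every noncompact simple ideal of $\g$ is $\fr{sl}(2,\R)$ or $\fr{sl}(2,\C)$. This settles, group by group, an expectation stated by Jurdjevic and Kupka in 1981. For $\mathrm{Sl}(n,\Hq)$, $n\geq2$, and for every noncompact simple group of real dimension greater than $28$ we prove more. There are $A,B_1,B_2\in\g$ such that $A$ is a limit of elements $A'$ with $(A',B_1+sB_2)$ controllable exactly when $s$ is irrational. For these groups $\Con(\g)$ is not definable in any o-minimal expansion of the real field.

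\textbf{MSC 2020.} 93B05, 22E46, 14P10, 03C64.

\section{Introduction and main results}

Let $G$ be a connected semi-simple Lie group with finite center and Lie algebra $\g$. Complex groups are regarded as real ones. We study the set $\Con(\g)\subset\g^2$ of pairs $(A,B)$ for which the invariant system
\begin{equation}
\dot g=Ag+uBg,\qquad u\in\R, \label{sis}
\end{equation}
is controllable. If $G$ is compact this happens exactly when $A$ and $B$ generate $\g$ (Jurdjevic and Sussmann \cite{JS}). Like Kalman's rank test, this is a \emph{semialgebraic} condition, that is, a finite Boolean combination of polynomial equations and inequalities. Our aim is to find all the groups that have a criterion of this kind.

For $\mathrm{Sl}(2,\R)$ such a criterion is known (see \cite{BGRS}). For larger groups there is a long line of sufficient conditions, due to Jurdjevic and Kupka \cite{JK}, El Assoudi, Gauthier and Kupka \cite{EGK}, Dos Santos and San Martin \cite{DS} and others. In the abstract of \cite{JK} one reads that ``it appears that there is no semi-algebraic necessary and sufficient condition in the bilinear case'', and the matter is deferred to a later paper. We know of no published proof. The nearest negative results that we know are the theorem of Sontag \cite{Son} on the computational hardness of controllability, and that of Kozyakin \cite{Koz} that a stability problem in discrete time is not semialgebraic.

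Our starting point is the paper of Rodrigues, San Martin and Santana \cite{RSS}. It shows that $\Con(\fr{sl}(n,\Hq))$ contains an open dense set, by means of a sufficient condition that asks for a ratio of two frequencies of $B$ to be irrational. One may wonder whether arithmetic belongs to the problem or only to the method. Theorem \ref{teoirr} shows that it belongs to the problem. We find $A,B_1,B_2$ such that
\[
A\in\cl\{A':(A',B_1+sB_2)\in\Con(\g)\}\quad\Longleftrightarrow\quad s\notin\mathbb{Q}.
\]
This holds for $\fr{sl}(n,\Hq)$, $n\geq 2$, and for all noncompact simple algebras of dimension greater than $28$. For them it excludes every criterion definable in an o-minimal expansion of the real field, for instance one built from polynomials, exponentials and restricted analytic functions. (Our control matrices have imaginary spectrum, so they are not those considered in \cite{RSS}.)

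The main result is Theorem \ref{teomain}: \emph{$\Con(\g)$ is semialgebraic if and only if every noncompact simple ideal of $\g$ is $\fr{sl}(2,\R)$ or $\fr{sl}(2,\C)$.} In particular the expectation of Jurdjevic and Kupka holds for bilinear systems on $\R^n\setminus\{0\}$ for every $n\geq3$. The small groups need a second mechanism. We add a fast rotation to $A$, compute the exact threshold of controllability in the limit, and use the transcendence of $\pi$ to show that this threshold is not an algebraic function.

The paper is arranged as follows. After the background, the third section has three lemmas on perturbations, which let us pass from a subgroup to the whole group. The fourth section applies them to rational and irrational frequencies. The fifth computes the threshold, and the last one completes the classification.

\section{Background}

In this section we fix notation and collect the known facts that are used later.

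Let $S_{A,B}$ be the semigroup generated by $e^{t(A+uB)}$, $t\geq0$, $u\in\R$. Controllability means $S_{A,B}=G$. Since the center is finite this depends only on $\g$, so $G$ may be taken to be the adjoint group or a convenient matrix group. An element $X\in\g$ is \emph{elliptic} if $e^{\R X}$ is relatively compact. The Lie wedge of a closed semigroup $\Sigma\ni1$ is $\fr c(\Sigma)=\{X:e^{tX}\in\Sigma\ \forall t\geq0\}$. The following facts are standard (see \cite{HHL}, \cite{JK} and \cite{JS}).

1) $\fr c(\Sigma)$ is a closed convex cone. Its edge $\fr c(\Sigma)\cap-\fr c(\Sigma)$ is a subalgebra, and $e^{\ad X}$ preserves $\fr c(\Sigma)$ for $X$ in the edge. Elliptic elements of $\fr c(\Sigma)$ lie in the edge. Moreover $A,\pm B\in\fr c(\cl S_{A,B})$.

2) If $A$ and $B$ generate $\g$ (the rank condition) then $S_{A,B}$ has nonempty interior, and it equals $G$ as soon as it is dense. If $\g$ is simple, density implies the rank condition, because the subalgebra generated by $A$ and $B$ is then an ideal.

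3) A controllable system has a periodic trajectory with a periodic, piecewise constant control, since one can return from $e^{A}$ to $1$.

We also use the flag type of a semigroup, in the following form (San Martin \cite{SM}, San Martin and Tonelli \cite{SMT}).

\begin{teo}\label{teoflag}
Let $S\subset G$ be a proper subsemigroup with nonempty interior. There are a flag manifold $\mathbb F=G/P$, with $P$ a maximal proper parabolic subgroup, and a closed set $C\subset\mathbb F$ with nonempty interior, such that $C=\cl(Sx)$ for all $x\in C$ and $C$ lies in an open Bruhat cell. If $G$ is simple, $S$ is not transitive on any flag manifold of positive dimension.
\end{teo}

By the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by a first order formula is semialgebraic. A positive semialgebraic function on $(0,1)$ satisfies a nontrivial polynomial equation, and is asymptotic at $0$ to $c\varepsilon^{q}$ with $c>0$ and $q\in\mathbb Q$. An expansion of the real field is o-minimal if its definable subsets of $\R$ are finite unions of points and intervals. See \cite{vdD} for these notions, and \cite{Kn} for the structure and the classification of real simple Lie algebras.

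\section{Perturbations of semigroups}

In this section $\g$ is simple. The first lemma refines the known fact that a nonzero element belongs to a generating pair (cf. Ionescu \cite{Ion}).

\begin{lema}\label{lemgen}
Let $0\neq B\in\g$. The elliptic $X$ such that $X$ and $B$ generate $\g$ are dense in the set of elliptic elements. In particular $(A,B)$ satisfies the rank condition for a dense set of $A\in\g$.
\end{lema}

\begin{profe}
Let $\theta$ be a Cartan involution and $\fr t$ a maximal abelian subalgebra of its fixed algebra. The elliptic elements form the image of the analytic map $(g,X)\mapsto\Ad(g)X$ on the connected manifold $G\times\fr t$. Generation is a Zariski open condition, so one example suffices, and we may conjugate $B$.

The centralizer $\fr j$ of $\fr t$ is a Cartan subalgebra, and $(\g_\C,\fr j_\C)$ has a $\theta$-stable simple system of roots. Take root vectors with $[E_\alpha,E_{-\alpha}]=H_\alpha$, the Killing dual of $\alpha$, and let $x_\alpha$ be the corresponding coordinates. We claim that at some conjugate of $B$ all the polynomials
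\[
x_\alpha\quad(\alpha\mbox{ a root}),\qquad
p_\alpha=x_\alpha x_{-\alpha}-x_{\theta\alpha}x_{-\theta\alpha}\quad(\alpha\mbox{ simple},\ \theta\alpha\neq\alpha)
\]
are nonzero. The real orbit of $B$ is Zariski dense in the complex orbit $O$, which is irreducible. So it is enough that none of them vanishes on all of $O$. For $x_\alpha$ this holds because $O$ spans $\g_\C$. Consider $p_\alpha$. If $\g_\C$ is simple, its diagram has a nontrivial symmetry and is therefore simply laced. The closure of $\C O$ contains the minimal nilpotent orbit, hence the nilpotent elements of the $\fr{sl}(2,\C)$ of $\alpha$, and $p_\alpha$ does not vanish on all of these. If $\g_\C$ has two factors, $\theta$ exchanges them and $O=O_1\times O_2$. The two terms of $p_\alpha$ are functions on different factors. They are not constant, since they vanish on a Borel subalgebra but not identically. The claim follows.

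Replace $B$ by this conjugate. Take $X\in\fr t$ on which the weights of $\fr t$ in $\g_\C$ have distinct values, and let $\fr l$ be the complex subalgebra generated by $X$ and $B$. It contains the weight components of its elements, so it is an ideal of $\fr l+\fr t_\C$. For $\alpha$ simple the weight spaces of $\pm\alpha|_{\fr t}$ are $\C E_{\pm\alpha}+\C E_{\pm\theta\alpha}$. If $\theta\alpha\neq\alpha$, the bracket of the components of $B$ in these two spaces is
\[
x_\alpha x_{-\alpha}H_\alpha+x_{\theta\alpha}x_{-\theta\alpha}H_{\theta\alpha}.
\]
Since $H_\alpha+H_{\theta\alpha}\in\fr t_\C$ and $p_\alpha(B)\neq0$, we get $\fr j_\C\subset\fr l+\fr t_\C$. No $x_\alpha(B)$ is zero, so $\fr l+\fr t_\C=\g_\C$. Hence $X$ and $B$ generate a nonzero ideal of $\g$.
\end{profe}

For semigroups $S_l\subset G$ let $\liminf S_l$ be the closed semigroup of the limits of sequences $g_l\in S_l$.

\begin{lema}\label{lemlim}
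If the $S_l$ have nonempty interior and $\liminf S_l=G$, then $S_l=G$ for large $l$.
\end{lema}

\begin{profe}
Otherwise pass to a subsequence of proper semigroups whose sets $C_l$ of Theorem \ref{teoflag} lie in the same $\mathbb F$. Fix a Riemannian metric and put $d_l=\max_x\mathrm{dist}(x,C_l)>0$. Since $G$ is transitive on the compact space $\mathbb F$, we have $d_l\to0$. Each point of $\mathbb F$ is fixed by an element of $G$ whose derivative there has norm less than $1/4$. By compactness there is $r>0$ such that, for large $l$ and every $x$, some $g\in S_l$ has derivative of norm at most $1/2$ on the ball of radius $r$ about $g^{-1}x$. When $d_l<r$, the inclusion $gC_l\subset C_l$ gives $\mathrm{dist}(x,C_l)\leq d_l/2$ for every $x$, a contradiction.
\end{profe}

The last lemma is a form of the roughness of exponential dichotomies (see Coppel \cite{Cop}). Let $\g'\subset\g$ be isomorphic to $\fr{so}(d,1)$ with $d\geq2$, $\fr{su}(d,1)$ or $\fr{sp}(d,1)$. It acts on $\K^{d+1}$, where $\K=\R$, $\C$ or $\Hq$, and preserves the cone $\mathcal N$ of isotropic vectors.

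\begin{lema}\label{lemrough}
For every $c\geq1$ there is $\delta>0$ with the following property. Let $\rho(t)\geq1$, $Z(t)\in\g'$ and $P(t)\in\g$ be measurable and locally bounded on $[0,\infty)$, with $|Z|\leq c\rho$ and $|P|\leq\delta\rho$. Suppose that there are a nonzero solution of $\dot z=Zz$ in $\mathcal N$ and a locally Lipschitz function $\nu$ with
\[
c^{-1}|z|\leq\nu\leq c|z|,\qquad \dot\nu\geq c^{-1}\rho\,\nu\quad\mbox{a.e.}
\]
Then the solutions of $\dot g=(Z+P)g$ in $G$ are unbounded.
\end{lema}

\begin{profe}
Fix a Cartan decomposition $\g'=\fr k'\oplus\fr s'$, and inner products on $\K^{d+1}$ and $\g$ for which $\fr k'$ acts by skew symmetric maps and $\fr s'$ by symmetric ones. The stabilizer of an isotropic line $\ell$ is $\fr m\oplus\R H_0\oplus\fr n$. Here $\fr m\subset\fr k'$ commutes with $H_0\in\fr s'$, $H_0$ is the identity on $\ell$, $\fr n$ annihilates $\ell$, and the eigenvalues of $\ad H_0$ on $\fr n$ are at least $1$.

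The compact group of $\fr k'$ is transitive on the isotropic lines. A horizontal lift gives a path $k(t)$ in it with $z(t)\in k(t)\ell$ and $|k^{-1}\dot k|=O(\rho)$. Put $\gamma=k\,e^{\lambda H_0}$, where $\lambda=L+\log(|z|/\nu)$ and $L$ is a large constant. We let $\gamma$ act on $\g$ through a lift to the universal cover, and this action is bounded in $t$. The vector $\gamma^{-1}z$ lies in $\ell$ and has norm $e^{-L}\nu$. Therefore
\[
\Ad(\gamma^{-1})Z-\gamma^{-1}\dot\gamma=aH_0+Z_{\fr m}+Z_{\fr n},\qquad a=\dot\nu/\nu,\qquad |Z_{\fr n}|=O(e^{-L}\rho).
\]
Choosing first $L$ and then $\delta$, we make $Q=Z_{\fr n}+\Ad(\gamma^{-1})P$ satisfy $\|\ad Q\|\leq\epsilon a$, for any prescribed $\epsilon>0$.

Let $\lambda_1>\lambda_2\geq0$ be the two largest eigenvalues of $\ad H_0$ on $\g$, and take $\epsilon=(\lambda_1-\lambda_2)/2$. Write $v=v_1+v_2$ with $v_1$ in the $\lambda_1$-eigenspace and $v_2$ orthogonal to it, and put $q(v)=|v_1|^2-|v_2|^2$. This form is $\fr m$-invariant. Along $v(t)=\Ad(\gamma^{-1}g)v_0$ we get
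\[
\dot q\geq2a\left(\lambda_1|v_1|^2-\lambda_2|v_2|^2-\epsilon|v|^2\right)=(\lambda_1+\lambda_2)\,a\,q .
\]
If $q>0$ initially then $q\to\infty$, because $a\geq c^{-1}$.
\end{profe}

\section{Application to rational and irrational frequencies}

In this section we show that the set of controllable pairs distinguishes rational from irrational numbers.

\begin{teo}\label{teoirr}
Suppose that one of the following conditions holds.
\begin{enumerate}
\item[(a)] $\g$ is $\fr{sl}(n,\Hq)$ with $n\geq2$, $\fr{sl}(n,\C)$ with $n\geq3$, or $\fr{sl}(n,\R)$ with $n\geq5$.
\item[(b)] $\g$ is simple and has a subalgebra $\g'$ isomorphic to $\fr{so}(5,1)$, $\fr{su}(3,1)$ or $\fr{sp}(2,1)$.
\end{enumerate}
Then there are $A,B_1,B_2\in\g$ such that $A$ lies in the closure of $\{A':(A',B_1+sB_2)\in\Con(\g)\}$ if and only if $s$ is irrational.
\end{teo}

We first describe the data. They are a cone $\mathcal N$ in the standard representation, a real quadratic form $h$, a nilpotent element $N$, a vector $v$ with $Nv=0$, and a $2$-torus $T$ generated by skew Hermitian elements $B_1,B_2$ with commensurable periods. Below, $e$ is a unit vector and $h_N$ is the derivative of $h$ along $N$.

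In case (a) write $z=(z_0,z')\in\K\oplus\K^{n-1}=\mathcal N$, and put
\[
h=|z_0|^2-|z'|^2,\qquad v=(1,e),\qquad Nz=v\,(z_0-e^*z').
\]
Then $h_N=2|z_0-e^*z'|^2$. In case (b) write $z=(z_0,z_1,z')$, let $\mathcal N$ be the cone $|z_0|^2=|z_1|^2+|z'|^2$, and put
\[
h=\re(\bar z_0z_1),\qquad v=(1,0,e),\qquad Nz=(z_1,\ z_0-e^*z',\ ez_1).
\]
Then $N\in\g'$ and $h_N=|z_0|^2+|z_1|^2-\re(\bar z_0\,e^*z')$. In both cases the Cauchy--Schwarz inequality shows that $h_N\geq0$ on $\mathcal N$, and that on $\mathcal N\cap\{h\geq0\}$ it vanishes only on the line $\ell=v\K$.

If $\K=\R$ or $\C$, the space of the $z'$ contains $\R^4=\C^2$. Let $B_1,B_2$ rotate its two complex coordinates with unit speed (subtracting the trace if $\K=\C$), and take $e=(1,1)/\sqrt2$. If $\K=\Hq$, let $B_1$ multiply the coordinates outside $z'$ on the left by $i$, let $B_2$ do the same to the first coordinate of $z'$, and take $e=((1+j)/\sqrt2,0,\ldots,0)$. In all cases $T$ preserves $h$ and \emph{the orbit $T\ell$ is two-dimensional}. For $\K=\Hq$ this is the observation of \cite{RSS} that the quaternions $e^{i\alpha}qe^{-i\beta}$ fill a $2$-torus when $q\notin\C\cup\C j$.

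\medskip
\noindent\textbf{Proof of Theorem \ref{teoirr}:}
Put $A=N+B_2$ and $B=B_1+sB_2$.

Let $s$ be irrational, so that $e^{\R B}$ is dense in $T$. By the Jacobson--Morozov theorem $N$ lies in a copy of $\fr{sl}(2,\R)$, so it is a limit of elliptic elements. By Lemma \ref{lemgen} there are elliptic $X$ arbitrarily close to $N$ that generate $\g$ together with $B$. For $A'=X+B_2$ the Lie wedge of $\cl S_{A',B}$ contains $\pm B$ and $\pm B_2$, hence $X$, hence $-X$. So $(A',B)$ is controllable.

Let $s$ be rational, so that $T_s=e^{\R B}$ is a circle. The quotient $T\ell/T_s$ is a circle on which $B_2$ has no zero. Pull back a suitable function from this quotient, extend it to the projective space and average over $T_s$. We get a smooth $T_s$-invariant function $\chi$ whose derivative along $B_2$ is positive at $\ell$. Put
\[
f=h+\varepsilon\chi|z|^2 .
\]
The derivative of $f$ along $A+uB$ does not depend on $u$. It is $h_N$ plus $\varepsilon$ times the derivative of $\chi|z|^2$ along $A$. Since $Nv=0$, the latter is positive on a projective neighborhood of $\ell$. Outside this neighborhood, $h_N/|z|^2$ has a positive lower bound on $\mathcal N\cap\{f\geq0\}$, uniformly for small $\varepsilon$. So we can fix $\varepsilon,c>0$ such that
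\begin{equation}
\dot f\geq c|z|^2\qquad\mbox{on }\mathcal N\cap\{f\geq0\},\mbox{ for all }u. \label{forlyap}
\end{equation}

In case (a) this inequality persists, with a smaller $c$, for all $A'$ near $A$. Then $f$ increases strictly along every trajectory that starts in $\{f>0\}$. There is no periodic trajectory in $G$, so $(A',B)$ is not controllable.

In case (b) take any control, and a trajectory $z(t)$ of $(A,B)$ that starts in $\mathcal N\cap\{f>0\}$. For a large constant $L$, the function $\nu^2=|z|^2+Lf$ is comparable to $|z|^2$ and has derivative at least $|z|^2$. Remove the term $uB$ by the change of frame $\exp\left(B\int_0^tu\right)\in T$. Lemma \ref{lemrough}, with $\rho=1$, shows that all trajectories of $(A',B)$ are unbounded when $A'\in\g$ is near $A$. Again $(A',B)$ is not controllable.
\hfill$\square$

\begin{coro}\label{coromin}
For the algebras of Theorem \ref{teoirr}, $\Con(\g)$ is not definable in any o-minimal expansion of the real field. They include every noncompact simple algebra of real dimension greater than $28$.
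\end{coro}

\begin{profe}
The theorem defines $\mathbb Q$ from $\Con(\g)$. For the second statement, $\fr{so}(5,1)\approx\fr{sl}(2,\Hq)$ lies in the noncompact $\fr{so}(p,q)$ with $p+q\geq9$, in $\fr{so}(n,\C)$ and $\fr{sl}(n,\R)$ with $n\geq6$, and in $\fr{sl}(n,\Hq)$. The algebra $\fr{su}(3,1)$ lies in the noncompact $\fr{su}(p,q)$ with $p+q\geq5$, and in $\fr{sl}(n,\C)$, $\fr{sp}(2n,\R)$ and $\fr{so}^*(2n)$ with $n\geq4$. The algebra $\fr{sp}(2,1)$ lies in the noncompact $\fr{sp}(p,q)$ with $p+q\geq3$ and in $\fr{sp}(2n,\C)$ with $n\geq3$. A noncompact algebra of type $E$ or $F$ contains a noncompact real form of $F_4$, hence $\fr{so}(5,4)$ or $\fr{so}(8,1)$. The remaining algebras have dimension at most $28$.
\end{profe}

\section{Fast rotations and a transcendental threshold}

In this section we develop the mechanism that reaches the small groups. Let $\g'\subset\g$ be isomorphic to $\fr{su}(2,1)$ or to $\fr{sp}(1,1)\approx\fr{so}(4,1)$. Let $H$ span a maximal split abelian subalgebra of $\g'$, normalized so that the largest eigenvalue of $\ad H$ on $\g'$ is $1$. We say that $\g'$ is \emph{admissible} if the eigenvalues of $\ad H$ on $\g$ lie in $[-1,1]$.

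\begin{teo}\label{teothr}
Suppose that $\g$ is simple and has an admissible subalgebra, or that $\g$ is $\fr{sp}(4,\R)$ or $\fr{sl}(4,\R)$. Then $\Con(\g)$ is not semialgebraic.
\end{teo}

The proof takes up the rest of the section. We treat three models at once. In each one a vector $z$ has two distinguished coordinates $\zeta,\eta$. The element $H$ multiplies $\zeta$ by $1/2$, $\eta$ by $-1/2$, and the remaining coordinate by $0$. We define elements $E,F,J,Y$, a real quadratic form $h$, a complex valued quadratic form $W$ and a number $\kappa$.

\begin{enumerate}
\item[I.] $\g'=\fr{su}(2,1)$ acts on $z=(\zeta,w,\eta)\in\C^3$, with isotropic cone $2\re(\zeta\bar\eta)=|w|^2$. Put $Ez=(i\eta,0,0)$, $Fz=(0,0,-i\zeta)$, $Yz=(0,-i\zeta,iw)/\sqrt2$ and $J=\mathrm{diag}\{-i,2i,-i\}/3$. Put $h=\mathrm{Im}(\zeta\bar\eta)$, $W=w\bar\zeta/\sqrt2$ and $\kappa=1/2$.

\item[II.] $\g'=\fr{sp}(1,1)$ acts on $z=(\zeta,\eta)\in\Hq^2$, with isotropic cone $\re(\zeta\bar\eta)=0$. Put $Ez=(i\eta,0)$, $Fz=(0,-i\zeta)$, $Yz=kz/2$ and $Jz=iz/2$. Write the imaginary part of $\zeta\bar\eta$ as $hi+Wj$, and put $\kappa=0$.

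\item[III.] $\fr{sp}(4,\R)\subset\fr{sl}(4,\R)$ acts on $z=(\zeta,\eta,w)\in\R^2\oplus\C$. Put $Ez=(\eta,0,0)$, $Fz=(0,\zeta,0)$, $Yz=(0,0,\bar w/2)$ and $Jz=(0,0,iw/2)$. Put $h=\zeta\eta-|w|^2$, $W=w^2$ and $\kappa=0$.
\end{enumerate}

The algebra $\fr h=\mathrm{span}\{H,J\}$ is a Cartan subalgebra of $\g'$, or of $\fr{sp}(4,\R)$. We take $G$ to be adjoint in I and II, and the matrix group in III, so that $e^{12\pi J}=1$. For $y,\omega>0$ put
\[
A_y=E+F+yY,\qquad B=H+\omega J .
\]
We study the pairs $(RJ+A_y,B)$ as $R\to+\infty$.

Let $m=|\zeta||\eta|$ and $\tau=\log(|\zeta|/|\eta|)$. Direct computation gives the following in all three models. The functions $h$ and $m$ are $\fr h$-invariant. Along $H$ we have $\dot\tau=1$ and $\dot W=\kappa W$, and along $J$ we have $\dot\tau=0$ and $\dot W=iW$. Hence
\[
\Theta=We^{-(\kappa+i\omega)\tau}=|\Theta|e^{i\varphi}
\]
is $B$-invariant. Along $A_y$,
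\begin{equation}
\dot h=|\zeta|^2+|\eta|^2-y\,\re W=2m\cosh\tau-y|\Theta|e^{\kappa\tau}\cos(\varphi+\omega\tau). \label{forh}
\end{equation}
On the isotropic cones of I and II we have $|h|\leq m$ and $|\Theta|\leq m$. This leads us to define
\[
\Psi(\varphi)=\max_{\tau\in\R}\left(ye^{\kappa\tau}\cos(\varphi+\omega\tau)-2\cosh\tau\right),\qquad
I(y,\omega)=\int_0^{2\pi}\Psi(\varphi)\,d\varphi .
\]
The next two propositions, which use the classical method of averaging, show that the sign of $I$ decides controllability.

\begin{prop}\label{propneg}
If $I(y,\omega)<0$, there is $\delta>0$ such that $(RJ+A_y+P,B)$ is not controllable whenever $R>1/\delta$, $P\in\g$ and $|P|<\delta$.
\end{prop}

\begin{profe}
The constants below may depend on $y$ and $\omega$, but not on $R$ or on the control. Since $\Psi$ is continuous with negative mean, there is a smooth $2\pi$-periodic $\chi$ with $\chi'>\Psi$. As $\kappa<1$, there is then $c\in(0,1)$ with
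\begin{equation}
2\cosh\tau-ye^{\kappa\tau}\cos(\varphi+\omega\tau)+\chi'(\varphi)\geq2c\cosh\tau \label{forchi}
\end{equation}
for all $\tau$ and $\varphi$. Consider the $B$-invariant function
\[
f=h+R^{-1}|\Theta|\chi(\varphi).
\]
Let $\mathcal Z$ be the set where $m>0$ and $f>0$, intersected with the isotropic cone in I and II. It is nonempty, as one sees by taking $W=0$ and $h>0$. For large $R$ we have on $\mathcal Z$
\[
f\leq2m,\qquad|\Theta|\leq(1+O(R^{-1}))m,\qquad |z|^2\asymp m\cosh\tau .
\]
Along any linear vector field of norm at most $1$, the derivative of $\tau$ on $\mathcal Z$ is $O(|z|^2/m)$, and those of $h$, $m$ and $\Theta$ are $O(|z|^2)$. For $\Theta$ in model I one uses $|\dot W|=O(|z|(|\zeta|+|w|))$ and $|w|^2\leq2m$. Also, $|\Theta|\chi(\varphi)$ is a Lipschitz function of $\Theta$.

Along a trajectory of $RJ+A_y+uB$ in $\mathcal Z$ we therefore have, almost everywhere,
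\[
\dot f=2m\cosh\tau+|\Theta|\left(\chi'(\varphi)-ye^{\kappa\tau}\cos(\varphi+\omega\tau)\right)+O(R^{-1}|z|^2).
\]
By (\ref{forchi}) the first two terms add up to at least $2(m-(1-c)|\Theta|)\cosh\tau$. So there is $c_1>0$ such that $\dot f\geq c_1|z|^2$ for large $R$. Since $m\geq f/2$, the trajectory never leaves $\mathcal Z$.

In model III, adding $P$ changes $\dot f$ by $O(|P||z|^2)$. For small $P$ the function $f$ still increases strictly, and there is no periodic trajectory in $G$.

In models I and II suppose that the perturbed system has a periodic trajectory $g(t)$ with a bounded control $u$. Let $z(t)\in\mathcal Z$ be a trajectory of the unperturbed system with the same control. For a large constant $L$, the function $\nu^2=m+Lf$ satisfies $\nu^2\asymp m$ and $\frac{d}{dt}\nu^2\geq|z|^2$. Put
\[
a(t)=\exp(\tau(t)B+RtJ),\qquad\rho(t)=\cosh\tau(t).
\]
Then $\tilde z=a^{-1}z$ satisfies $|\tilde z|\asymp\nu$ and solves the equation with coefficient
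\[
Z=\Ad(a^{-1})A_y+(u-\dot\tau)B .
\]
Here $u-\dot\tau=O(\rho)$, and admissibility gives $\|\Ad(a^{-1})\|=O(\rho)$ on all of $\g$. Moreover $\dot\nu/\nu$ is at least a positive constant times $\rho$. For small $\delta$, Lemma \ref{lemrough} applies to $Z$ and $\Ad(a^{-1})P$, and shows that $a(t)^{-1}g(t)$ is unbounded.

On the other hand $r=|z|^2/\nu^2\asymp\cosh\tau$ satisfies $\dot r/r\leq K-r$, with $K$ depending on $R$ and $\sup|u|$. Hence $\tau(t)$ is bounded, and so is $a(t)^{-1}g(t)$. This is a contradiction.
\end{profe}

\begin{prop}\label{proppos}
If $I(y,\omega)>0$, then for every $\delta>0$ there are $R>1/\delta$ and $P\in\g$ with $|P|<\delta$ such that $(RJ+A_y+P,B)$ is controllable.
\end{prop}

\begin{profe}
Choose a $12\pi$-periodic step function $\sigma$ with
\begin{equation}
\int_0^{12\pi}\left(ye^{\kappa\sigma(\varphi)}\cos(\varphi+\omega\sigma(\varphi))-2\cosh\sigma(\varphi)\right)d\varphi>0. \label{forsigma}
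\end{equation}
Put $a(\varphi)=\exp(\sigma(\varphi)B+\varphi J)$, and let $M$ be the mean of $\Ad(a(\varphi))^{-1}$ over a period. We may assume that $M$ is invertible on $\g$. Indeed, its eigenvalues are the means of $e^{-\sigma\lambda(B)-\varphi\lambda(J)}$, where $\lambda$ is a weight of $\fr h$. If $\lambda\neq0$ then $\lambda(B)\neq0$, because $\lambda(H)$ is real and $\lambda(J)$ is imaginary. After a subdivision into short steps, these eigenvalues are nonconstant analytic functions of the values of $\sigma$, and a small change makes them all nonzero.

Let $R_l\to\infty$ and $A'_l\to A'$, let $S_l$ be the semigroup of $(R_lJ+A'_l,B)$, and put $\Sigma=\liminf S_l$. We claim that
\begin{equation}
\fr h+MA'\subset\fr c(\Sigma),\qquad \fr h\subset\fr c(\Sigma). \label{forwedge}
\end{equation}
Clearly $\pm B$ and $J=\lim(J+A'_l/R_l)$ belong to $\fr c(\Sigma)$, and $J$ is elliptic. Let $\gamma_l$ solve $\dot\gamma=\left(\Ad(a(R_lt))^{-1}A'_l\right)\gamma$ with $\gamma(0)=1$. The curve $a(R_lt)\gamma_l(t)$ follows $R_lJ+A'_l$, except for jumps given by elements of $e^{\R B}$. So it lies in $\cl S_l$, and $\gamma_l(t)\in\cl S_l$ when $R_lt\in12\pi\mathbb Z$. The coefficients converge weakly to $MA'$, so $\gamma_l(t)\to e^{tMA'}$ locally uniformly. This proves (\ref{forwedge}). By Lemma \ref{lemgen} we can always choose $A'_l$ so that $S_l$ has nonempty interior.

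Now we examine $X=MA_y$. The algebra $\fr h$ scales $E$ and $F$, and acts by complex scalars on the plane spanned by $Y$ and $[J,Y]$. Hence $X$ is conjugate under $\exp\fr h$ to a positive multiple of some $A_{y'}$, $y'\geq0$. In each model there is a point with $|\zeta|=|\eta|=W=1$. By (\ref{forh}) and (\ref{forsigma}) the derivative of $h$ along $X$ is negative at this point. So the derivative of $h$ along $A_{y'}$ is negative at a point with $|\Theta|=m$, and (\ref{forh}) gives
\begin{equation}
y'>y_0:=\min_\tau\ 2e^{-\kappa\tau}\cosh\tau . \label{fory0}
\end{equation}

In model II we have $y_0=2$ and $A_{y'}^2=1-y'^2/4<0$, so $X$ is elliptic. In model I the eigenvalues of $A_{y'}+v\,\mathrm{diag}\{0,i,0\}$ are the numbers $i\mu$ with
\[
v=\mu+\frac{y'^2}{2(1+\mu^2)} .
\]
Since $y_0^2=\min_{\mu>0}(1+\mu^2)^2/\mu$, the right side has negative derivative somewhere. For a suitable $v\in\R$ there are then three distinct real solutions. Thus in both models $X+vJ$ is elliptic for some $v$. By Lemma \ref{lemgen} and the invertibility of $M$, there is $A'$ with $|A'-A_y|<\delta$ such that $MA'+vJ$ is elliptic and generates $\g$ together with $B$. Then $\Sigma=G$ by (\ref{forwedge}), and Lemma \ref{lemlim} gives $S_l=G$ for large $l$.

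In model III take $A'=A_y$ and suppose that all $S_l$ are proper. We use invariant cones, as in Do Rocio, San Martin and Santana \cite{RSM}. Along a subsequence, the sets $C_l$ of Theorem \ref{teoflag} lie in one manifold of $d$-planes of $\R^4$ (isotropic ones for $\fr{sp}(4,\R)$). Let $V_d\subset\bigwedge^d\R^4$ be the span of the corresponding decomposable vectors. As $C_l$ lies in an open cell, some linear form $\xi_l$ has no zero on it. The path connected semigroup $S_l$ preserves the set of vectors over $C_l$ with $\xi_l>0$, hence a closed pointed convex cone with nonempty interior in $V_d$. By the Perron--Frobenius theorem for cones \cite{Bir}, the spectral radius on $V_d$ of each element of $S_l$ is an eigenvalue. This property passes to $\Sigma$.

But $\Sigma$ contains $e^{A_{y'}}e^{2\pi J}$, whose eigenvalues on $\R^4$ are $e^{\pm1}$ and $-e^{\pm b}$, with $b=y'/2>1$. Its only eigenvalue of largest modulus on $V_d$ is $-e^{b}$ for $d=1,3$, and $-e^{b+1}$ for $d=2$. This contradiction, applied to a tail of the sequence, ends the proof.
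\end{profe}

The function $I(\cdot,\omega)$ is convex and $I(0,\omega)<0$. So it has at most one positive zero $y_*(\omega)$, and it changes sign there.

\begin{lema}\label{lemtrans}
For $\kappa\in\{0,1/2\}$ the zero $y_*(\omega)$ exists for large $\omega$, and it is not semialgebraic on any interval $(\omega_0,\infty)$.
\end{lema}

\begin{profe}
Let $\mathbb A$ be the field of real algebraic numbers. The minimum in (\ref{fory0}) is attained only at the point $\tau_0$ with $\tanh\tau_0=\kappa$, and $e^{\tau_0},e^{\kappa\tau_0},y_0\in\mathbb A$. Put $\varepsilon=1/\omega$ and
\[
U(r,y,\varepsilon)=\max_{|\psi|\leq\pi}\left(ye^{\kappa(r+\varepsilon\psi)}\cos\psi-2\cosh(r+\varepsilon\psi)\right).
\]
Then $\Psi(\varphi)$ is the maximum of $U$ over $r\in-\varepsilon\varphi+2\pi\varepsilon\mathbb Z$. Near $(\tau_0,y_0,0)$, the maximum in $\psi$ is attained at a unique nondegenerate critical point close to $0$. By the implicit function theorem $U$ is analytic at $(\tau_0,y_0,0)$, with Taylor coefficients in $\mathbb A$. The same is true, at $(\tau_0,y_0,0,0)$, of
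\[
\Gamma(p,y,\varepsilon,T)=\int_{-1/2}^{1/2}U(p+Tx,y,\varepsilon)\,dx .
\]
At this point $\Gamma=\Gamma_p=0$, $\Gamma_y>0$ and $\Gamma_{pp}=2(\kappa^2-1)\cosh\tau_0<0$. Hence the equations $\Gamma=\Gamma_p=0$ determine $p$ and $y=\Phi(\varepsilon,T)$, where $\Phi$ is a convergent power series over $\mathbb A$.

For $(y,\varepsilon)$ near $(y_0,0)$, the function $U$ is strictly concave in $r$ on a fixed interval about $\tau_0$, and is below a fixed negative constant outside it. Take $T=2\pi\varepsilon>0$. The equation $\Gamma_p=0$ says that $U$ has equal values at $p\pm T/2$. So the maximum of $U$ on each coset of $T\mathbb Z$ is attained in $[p-T/2,p+T/2]$, and $I=2\pi\Gamma$. We conclude that
\[
y_*(1/\varepsilon)=\Phi(\varepsilon,2\pi\varepsilon)
\]
for small $\varepsilon>0$. On the other hand $U(r,y,0)=ye^{\kappa r}-2\cosh r$, and integration gives
\[
\Phi(0,T)=y_0\frac{\sinh(T/2)}{T/2}\quad(\kappa=0),\qquad\Phi(0,T)=y_0\cosh(T/4)\quad(\kappa=1/2).
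\]
These functions are transcendental.

Suppose that $y_*$ is semialgebraic. Then the series $\Phi(\varepsilon,2\pi\varepsilon)$, whose coefficients lie in $\mathbb A[\pi]$, satisfies a nontrivial polynomial equation over $\R[\varepsilon]$. The coefficients of this equation solve a homogeneous linear system over $\mathbb A(\pi)$, so they can be chosen in $\mathbb A[\pi]$. Since $\pi$ is transcendental, we may replace $2\pi$ by an indeterminate $\lambda$. We get a nonzero polynomial $Q_1$ with $Q_1(\lambda,\varepsilon,\Phi(\varepsilon,\lambda\varepsilon))=0$. The substitution $T=\lambda\varepsilon$ is injective on power series. So, after clearing denominators in $Q_1(T/\varepsilon,\varepsilon,y)$, there is a nonzero polynomial $Q_2$ with $Q_2(\varepsilon,T,\Phi(\varepsilon,T))=0$. Divide $Q_2$ by the largest possible power of $\varepsilon$ and put $\varepsilon=0$. Then $\Phi(0,T)$ is algebraic, a contradiction.
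\end{profe}

We can now finish the proof of Theorem \ref{teothr}. Let $D$ be the set of $(y,\omega)\in(0,\infty)^2$ for which the conclusion of Proposition \ref{proppos} holds. If $\Con(\g)$ is semialgebraic, so is $D$. By Propositions \ref{propneg} and \ref{proppos}, $y_*(\omega)=\inf\{y:(y,\omega)\in D\}$ for large $\omega$. This contradicts Lemma \ref{lemtrans}.

\section{The classification}

In this section we prove the main result.

\begin{teo}\label{teomain}
Let $G$ be a connected semi-simple Lie group with finite center. The set $\Con(\g)$ of pairs for which (\ref{sis}) is controllable is semialgebraic if and only if every noncompact simple ideal of $\g$ is isomorphic to $\fr{sl}(2,\R)$ or $\fr{sl}(2,\C)$.
\end{teo}

We first determine the reach of Theorem \ref{teothr}.

\begin{lema}\label{lemadm}
Every noncompact simple $\g$ other than $\fr{sl}(n,\R)$, $\fr{sl}(n,\C)$ and $\fr{sp}(4,\R)$ has an admissible subalgebra.
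\end{lema}

\begin{profe}
Let $\mu$ be the highest restricted root and $H$ half its coroot. Every root takes on $H$ a value in $[-1,1]$, and $\mu(H)=1$. If $\mu/2$ is a root, its rank one subalgebra is $\fr{su}(d,1)$ or $\fr{sp}(d,1)$ with $d\geq2$, or $\fr f_{4(-20)}$. It contains $\fr{su}(2,1)$ with the same $H$. If $\mu$ has multiplicity $q\geq3$, its root space and the opposite one generate $\fr{so}(q+1,1)\supset\fr{so}(4,1)$. In $\fr{so}(p,2)$ with $p\geq4$, and in $\fr{so}(5,\C)$, the standard $\fr{so}(4,1)$ is admissible, since its element $H$ has eigenvalues $1,0,\ldots,0,-1$ in the standard representation. Apart from the excluded algebras, this covers the restricted root systems $BC_n$, $A_n$ and $B_2$.

In the other cases the restricted root system is reduced. By Borel and Tits \cite[Th\'eor\`eme 7.2]{BT}, $\g$ has a split subalgebra with the same maximal split abelian subalgebra and the same roots. So we may assume that $\g$ is split. The real and imaginary parts of the Hermitian form embed $\fr{su}(2,1)$ in $\fr{so}(4,2)$ and in $\fr{sp}(6,\R)$, and $H$ has eigenvalues $0,\pm1/2$ on $\R^6$. This settles $B_n$ and $C_n$ for $n\geq3$, and $D_n$ for $n\geq4$. In $\fr{so}(4,4)$ the element $2H$ is a coroot. The types $E$ and $F$ contain $\fr{so}(4,4)$ on long roots, so there $2H$ is the coroot of a long root, which gives admissibility. The same is true in the split $G_2$, which contains $\fr{su}(2,1)$ as a real form of the $\fr{sl}(3,\C)$ of the long roots.
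\end{profe}

Together with Theorems \ref{teoirr} and \ref{teothr}, this leaves three simple algebras.

\begin{prop}\label{propsl3}
$\Con(\fr{sl}(3,\R))$ is not semialgebraic.
\end{prop}

\begin{profe}
Fix an irrational $s\in(0,1)$, and the traceless $B=\mathrm{diag}\{b_1,b_2,b_3\}$ with $b_1-b_2=s$ and $b_1-b_3=1$. For $0<\varepsilon<1$ and $\beta>0$ put
\[
A=\tfrac13\mathrm{Id}-E_{22}+\varepsilon(E_{13}+E_{31})+\beta(E_{12}-E_{21}).
\]
The rank condition holds, because $\ad B$ separates the four off-diagonal terms.

The convex cone $\{x_1,x_3\geq0,\ |x_2|\leq x_1^{1-s}x_3^{s}\}$ is invariant under $e^{\R B}$, and its boundary is $C^1$ away from $0$. At a boundary point with $r=x_1/x_3\in(0,\infty)$, the derivative of $\log(x_1^{1-s}x_3^s/|x_2|)$ along $A$ is at least
\[
1+\varepsilon\left(sr+(1-s)r^{-1}\right)-\beta\left(r^s+r^{-s}\right).
\]
Since $x^s\leq1+x$, this is nonnegative when $\beta\leq\min(s,1-s)\,\varepsilon^s$. By continuity $A$ then points outward nowhere on the boundary. The cone is invariant and the system is not controllable.

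Now let $\beta=K\varepsilon^s$ and $e^t=1/\varepsilon$. The Lie wedge contains
\[
X=\frac{e^{t\,\ad B}A+e^{-t\,\ad B}A}{2\beta\cosh st}=E_{12}-E_{21}+O(1/K),
\]
where the error is uniform in $\varepsilon$. The function $u\mapsto\det(E_{12}-E_{21}+uB)$ has a simple zero at $0$. So for a large fixed $K$ there is a small $u$ with $\det(X+uB)=0$. The other two eigenvalues of $X+uB$ are near $\pm i$, are conjugate and have sum $0$. Hence $X+uB$ is elliptic. The wedge then contains $-X$, hence $-e^{t\,\ad B}A$, hence $-A$, and the system is controllable.

Thus $\inf\{\beta>0:(A,B)\in\Con(\g)\}\asymp\varepsilon^s$. A semialgebraic function cannot have an irrational exponent.
\end{profe}

The real case of the next proposition is a geometric form of the known criterion (cf. \cite{BGRS}).

\begin{prop}\label{propsl2}
Let $\g=\fr{sl}(2,\K)$, where $\K=\R$ or $\C$. The pair $(A,B)$ is controllable if and only if it satisfies the rank condition and $S_{A,B}$ leaves invariant no proper closed arc of $\R P^1$, respectively no closed round disc of $\C P^1$. Hence $\Con(\g)$ is semialgebraic.
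\end{prop}

\begin{profe}
The conditions are clearly necessary. They are semialgebraic, since invariance means that $B$ is tangent to the boundary and $A$ does not point outward. Conversely, assume the rank condition and $S_{A,B}\neq G$. The set $C$ of Theorem \ref{teoflag} is connected, so for $\K=\R$ it is an invariant arc.

For $\K=\C$ choose a coordinate in which $B$ is the vector field $1$ or $\lambda z$, and write $A=b+az+cz^2$. Suppose that $\lambda\notin\R\cup i\R$. The rank condition gives $bc\neq0$. As in \cite{JK}, the limit directions of $e^{t\,\ad B}A$ for $t\to\pm\infty$ fill the two complex root spaces. These generate $\g$, which is impossible.

So the orbits of $B$ are parallel lines, concentric circles or rays. The orbits contained in $C$ form a proper closed subset, with nonempty interior, of the one-dimensional space of orbits. Take a component of its interior. On an orbit that is an end of this component $A$ cannot point strictly outward, for then $C$ would contain all nearby orbits. In the case of lines and circles this gives an invariant disc.

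In the case of rays, the normal component of $A$ at $re^{i\vartheta}$ has the form $p+(\mathrm{Im}\,a)r+qr^2$. It is nonnegative for $r>0$ at one end of the component, and nonpositive for $r>0$ at the other. At the end where this sign is opposite to that of $\mathrm{Im}\,a$ (at either end if $\mathrm{Im}\,a=0$), the same sign persists for $r<0$. The whole line then bounds an invariant half plane.
\end{profe}

\noindent\textbf{Proof of Theorem \ref{teomain}:}
For noncompact simple $\g$ the statement follows from Corollary \ref{coromin}, Theorem \ref{teothr}, Lemma \ref{lemadm} and Propositions \ref{propsl3} and \ref{propsl2}. In general let $\g=\g_1\oplus\cdots\oplus\g_r$ be the decomposition into simple ideals. The manifold $\mathbb F$ of Theorem \ref{teoflag} is a flag manifold of a single noncompact factor. Hence $(A,B)$ is controllable if and only if it satisfies the rank condition and its projection to each noncompact $\g_i$ is controllable. This proves sufficiency.

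For necessity it is enough to show that $\Con(\g_1)$ is the projection of $\Con(\g)$. Take $(A_1,B_1)\in\Con(\g_1)$. For $i>1$, Lemma \ref{lemgen} gives $(A_i,B_i)\in\Con(\g_i)$ with $A_i$ elliptic and nonzero. Rescale these $A_i$ so that $\ad A_1,\ldots,\ad A_r$ have distinct spectral radii. The subalgebra generated by $\sum A_i$ and $\sum B_i$ projects onto each factor, and its projection to two factors is never the graph of an isomorphism. By Goursat's lemma it is $\g$, so this pair is controllable.
\hfill$\square$

\begin{coro}
For every $n\geq3$, the set of pairs of real $n\times n$ matrices for which $\dot x=(A+uB)x$, $u\in\R$, is controllable on $\R^n\setminus\{0\}$ is not semialgebraic.
\end{coro}

\begin{profe}
Intersect it with the semialgebraic set of pairs that generate $\fr{sl}(n,\R)$. By the last statement of Theorem \ref{teoflag}, applied to the projective space, the intersection is $\Con(\fr{sl}(n,\R))$.
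\end{profe}

\begin{thebibliography}{99}

\bibitem{Bir} G. Birkhoff, Linear transformations with invariant cones. Amer. Math. Monthly 74 (1967), 274--276.

\bibitem{BT} A. Borel and J. Tits, Groupes r\'eductifs. Publ. Math. IH\'ES 27 (1965), 55--150.

\bibitem{BGRS} C. J. Braga Barros, J. R. Gon\c{c}alves Filho, O. G. do Rocio and L. A. B. San Martin, Controllability of two-dimensional bilinear systems. Proyecciones 15 (1996), 111--139.

\bibitem{Cop} W. A. Coppel, \emph{Dichotomies in Stability Theory}. Lecture Notes in Math. 629, Springer, 1978.

\bibitem{RSM} O. G. do Rocio, L. A. B. San Martin and A. J. Santana, Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups. J. Dyn. Control Syst. 12 (2006), 419--432.

\bibitem{DS} A. L. dos Santos and L. A. B. San Martin, Controllability of control systems simple Lie groups and the topology of flag manifolds. arXiv:1104.5030.

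\bibitem{EGK} R. El Assoudi, J. P. Gauthier and I. A. K. Kupka, On subsemigroups of semisimple Lie groups. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 13 (1996), 117--133.

\bibitem{HHL} J. Hilgert, K. H. Hofmann and J. D. Lawson, \emph{Lie Groups, Convex Cones, and Semigroups}. Oxford University Press, 1989.

\bibitem{Ion} T. Ionescu, On the generators of semisimple Lie algebras. Linear Algebra Appl. 15 (1976), 271--292.

\bibitem{JK} V. Jurdjevic and I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces. Ann. Inst. Fourier 31 (1981), no. 4, 151--179.

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups. J. Differential Equations 12 (1972), 313--329.

\bibitem{Kn} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed. Birkh\"auser, 2002.

\bibitem{Koz} V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems. Autom. Remote Control 51 (1990), 754--759.

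\bibitem{RSS} B. A. Rodrigues, L. A. B. San Martin and A. J. Santana, Semigroups and controllability of invariant control systems on $\mathrm{Sl}(n,\Hq)$. arXiv:2008.12171.

\bibitem{SM} L. A. B. San Martin, Invariant control sets on flag manifolds. Math. Control Signals Systems 6 (1993), 41--61.

\bibitem{SMT} L. A. B. San Martin and P. A. Tonelli, Semigroup actions on homogeneous spaces. Semigroup Forum 50 (1995), 59--88.

\bibitem{Son} E. D. Sontag, Controllability is harder to decide than accessibility. SIAM J. Control Optim. 26 (1988), 1106--1118.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
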